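# Uniform Improvement of the MSE Matrix over Maximum Likelihood on Bounded Parameter Sets: A Threshold at Three Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

According to a first-order approximation, a small ridge penalty lowers the mean squared error (MSE) matrix of the maximum likelihood estimator (MLE) uniformly over a compact parameter set, by an amount of order $N^{-2}$. We ask whether any estimator achieves such a gain in the exact MSE. The answer depends on the number of parameters $p$. For $p\le2$, a suitable penalty achieves it in every model with smooth nonsingular information whose MLE satisfies standard moment conditions. For every $p\ge3$, we construct a smooth Gaussian model satisfying the same conditions in which the best uniform gain on a ball, over all estimators, is $O(N^{-k})$ for every $k$. The model differs from the normal location model only in an arbitrarily thin outer shell of the ball. Any estimator that is nowhere worse than the MLE on the ball must agree with it in mean square, to every polynomial order, on the region enclosed by the shell. In this model, ridge estimators that dominate the MLE under the approximation incur an exact loss of at least order $N^{-2}$ for some parameter value and linear combination. For the location model on a compact convex set, we find the sharp asymptotic gain and show that the best ridge estimator with nonrandom tuning attains the fraction $1/\pi^2$ of it.

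**Keywords:** generalized ridge, Loewner order, higher-order admissibility, restricted parameter space

## 1 Introduction

The coefficients of a nonlinear likelihood model are often used to form many contrasts and predictions, not all of which are known when the model is fitted. A regularized estimator improves on the MLE for every linear combination exactly when its MSE matrix is smaller in the positive definite order. This is the criterion behind the classical case for ridge regression.

Iwasawa (2025) carries that case over to nonlinear models. His Theorem 1 shows that, at each parameter value, a small ridge penalty lowers a first-order approximation to the MSE matrix, whatever the shrinkage target. He notes that the comparison is pointwise and names boundedness of the parameter space as a restriction that could make it uniform. For the approximation, boundedness is indeed enough, and the uniform gain has order $N^{-2}$. The natural strengthening would be the same statement for the exact MSE, with ridge replaced by a better estimator if necessary.

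Deciding whether this strengthening holds involves three difficulties. First, the gain has the same order as terms that the approximation omits. Second, one correction must work for all linear combinations at once, which leads to an overdetermined system of differential inequalities. Third, a negative answer must cover arbitrary estimators, including those that have no stochastic expansion.

We show that the strengthening holds in general if and only if $p\le2$. Under smoothness and moment conditions, Theorem 1 gives a uniform gain of order $N^{-2}$ for $p\le2$. It gives the same gain in every dimension when the information matrix is the Hessian of a function, as in canonical generalized linear models. Proposition 1 finds the best constant for a normal mean in a compact convex set.

Our main result is the lower bound in Theorem 2. For each $p\ge3$, there is a smooth reparametrization of the normal location model in which no estimator has a uniform gain of any polynomial order on a ball. Corollary 1 shows that ridge estimators, including the one tuned by Iwasawa's selector, fail to dominate the MLE in that model for large $N$. The threshold runs in the opposite direction to Stein's: here a third parameter can make improvement impossible to every polynomial order.

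Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the attainable gains, Section 5 gives the lower bound, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Literature

Theobald (1974) proved that ridge can lower the MSE matrix in linear regression. Le Cessie and Van Houwelingen (1992) and Blagus and Goeman (2020) studied ridge in logistic regression. Iwasawa (2025) treats general likelihood models through the expansions of Rilstone, Srivastava and Ullah (1996). His dominance theorem concerns the first-order approximation, so our results limit its extensions without contradicting it.

The closest general theory is that of second-order admissibility and minimaxity under a scalar loss. Ghosh and Sinha (1981) characterized second-order admissibility for one parameter, DasGupta and Ghosh (1983) found a Stein effect for three or more, and Hartigan (2012) related admissibility on domains to elliptic equations. Levit (1980) and Bickel (1981) obtained the constant $\pi^2$ for a normal mean in an interval, which is the case $p=1$ of Proposition 1. Under a fixed quadratic loss and the assumptions used here, the MLE can always be improved on a compact set (Remark 1). The obstruction in Theorem 2 is therefore specific to the matrix criterion.

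Matrix criteria have been studied for normal means by Abu-Shanab, Kent and Strawderman (2012), De Luca and Magnus (2021), and Matsuda and Strawderman (2022). For an unrestricted mean vector, matrix dominance is impossible because each linear combination of the sample mean is admissible. That explanation is unavailable on a bounded set, where each combination can be improved separately. Shinozaki and Chang (1999) showed that one particular estimator, the MLE restricted to an orthant, can fail to improve every linear combination. We know of no earlier result that rules out simultaneous improvement by all estimators on a bounded set with interior, or that identifies the threshold between two and three parameters.

Several of our tools are borrowed. Turning a risk comparison into a differential inequality for the bias goes back to Hodges and Lehmann (1951). The curves we use follow the least favorable directions of Stein (1956). Exponentiating a function to make it convex is a standard device from Carleman estimates. One step in Appendix C adapts the usual argument that monotone maps are locally bounded (Rockafellar 1969).

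## 3 Setup and Uniform Gain

Consider $N$ i.i.d. observations from a model indexed by $\theta\in\Theta\subset\mathbb R^p$. Let $L_N$ be the average log-likelihood, $\hat\theta$ the MLE, $J(\theta)$ the Fisher information per observation, and $V=J^{-1}$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $D$ for the Jacobian. The extreme eigenvalues of a symmetric matrix are $\iota_{\min}$ and $\iota_{\max}$, and matrix inequalities refer to the positive semidefinite order. The closed ball of radius $R$ about the origin is $\mathbb B_R$. Smooth means $C^\infty$.

For an estimator $T$, let
$$
\mathrm{MSE}_\theta(T)=E_\theta\{(T-\theta)(T-\theta)'\},\qquad
\mathcal D_\theta(T)=\mathrm{MSE}_\theta(T)-\mathrm{MSE}_\theta(\hat\theta).
$$
The *uniform gain* of $T$ on a compact set $K$ is $\inf_{\theta\in K}\iota_{\min}\{-\mathcal D_\theta(T)\}$. Let $\Gamma_N(K)$ be its supremum over all estimators with finite MSE on $K$. Estimators may depend on $K$. Taking $T=\hat\theta$ shows that $\Gamma_N(K)\ge0$.

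Given a target $\theta_H$ and a positive definite matrix $A=\Lambda'\Lambda$, the generalized ridge estimator is
$$
\hat\theta_\lambda\in\arg\max_\theta\{L_N(\theta)-\lambda(\theta-\theta_H)'A(\theta-\theta_H)\}.
$$
Put $d=\theta-\theta_H$ and $Q=(J+2\lambda A)^{-1}$. The first-order approximation in Lemma 1 of Iwasawa (2025) is
$$
\mathrm{MSE}_{N^{-1}}(\hat\theta_\lambda)=Q(N^{-1}J+4\lambda^2Add'A)Q.
$$
Suppose that $\lambda=s/N$ with $s>0$ and $s\,d'Ad\le1/2$ on $K$. Since $Add'A\le(d'Ad)A$,
$$
\mathrm{MSE}_{N^{-1}}(\hat\theta)-\mathrm{MSE}_{N^{-1}}(\hat\theta_\lambda)
=4\lambda Q\Big(\frac AN+\frac{\lambda AVA}{N}-\lambda Add'A\Big)Q
\ \ge\ \frac{2s}{N^2}QAQ. \tag{1}
$$
Thus the approximation predicts a uniform gain of order $N^{-2}$ whenever $J$ is continuous and nonsingular on $K$. Two classes of models will be used to test this prediction.

**Example 1 (Canonical generalized linear models).** In binary logit, multinomial logit and Poisson regression, $J=\nabla^2\Xi$, where $\Xi$ is the cumulant function averaged over the covariates.

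**Example 2 (Reparametrized normal mean).** Let $\psi$ be a smooth diffeomorphism of $\mathbb R^p$ that equals the identity outside a compact set, and observe
$$
Y_1,\dots,Y_N\ \text{i.i.d.}\ \mathcal N(\mu,I_p),\qquad \theta=\psi(\mu)\in\mathbb R^p. \tag{2}
$$
The MLE is $\hat\theta=\psi(\bar Y)$. It always exists, is unique, and has moments of all orders. The eigenvalues of $J$ are bounded away from zero and infinity.

## 4 Attainable Improvements

We use two conditions.

**Assumption 1.** $J$ is smooth and positive definite on a neighborhood of the compact set $K$.

**Assumption 2.** Uniformly on $K$,
$$
N\,\mathrm{MSE}_\theta(\hat\theta)\to V(\theta),\qquad
b_N(\theta):=N(E_\theta\hat\theta-\theta)=O(1),\qquad
N\,E_\theta|\hat\theta-\theta|^3\to0.
$$

Assumption 2 is a high-level condition stating the usual orders of the variance and bias. In Example 2 it follows from Taylor's theorem, because all derivatives of $\psi$ are bounded. In models subject to separation, it should be read as a condition on the MLE over a compact $\Theta$ that contains $K$ in its interior.

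For a unit vector $a$, let $X_af=a'V\nabla f$. This is the derivative of $f$ in the least favorable direction for estimating $a'\theta$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $g:\mathbb R^p\to\mathbb R^p$ be smooth with compact support, and put $T=\hat\theta+g(\hat\theta)/N$ and $h=a'g$. Uniformly in $\theta\in K$ and $|a|=1$,*
$$
N^2a'\mathcal D_\theta(T)a=h^2+2X_ah+2(a'b_N)h+o(1).
$$

This expansion is of a standard type. Its last term is the interaction between shrinkage and the bias of the MLE, which is absent from (1) and can have either sign. The next result gives two cases in which a penalty can overcome it.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that either*

1. *$p\le2$, or*
2. *$J=\nabla^2\Xi$ near $K$ for some smooth function $\Xi$.*

*Then there are $c>0$ and a smooth penalty $P$, compactly supported in the neighborhood of Assumption 1, such that the one-step penalized estimator $T=\hat\theta-N^{-1}(V\nabla P)(\hat\theta)$ satisfies*
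$$
\mathrm{MSE}_\theta(\hat\theta)-\mathrm{MSE}_\theta(T)\ge cN^{-2}I_p
$$
*for all $\theta\in K$ and all sufficiently large $N$.*

The penalty is generally not quadratic. The second case covers Example 1 in every dimension, whenever the two assumptions hold.

**Remark 1.** Under Assumptions 1 and 2, the $p$ coordinates can always be improved simultaneously. Take $g_i=-s\,e^{\sigma\theta_i}$ near $K$ in Lemma 1, with $\sigma$ large and then $s>0$ small. The same construction works in any orthonormal basis. Hence the risk under any fixed positive definite quadratic loss can be lowered uniformly by order $N^{-2}$, in every dimension.

In the location model, the best constant has a geometric form.

**Proposition 1.** *Let $Y_i\sim\mathcal N(\theta,I_p)$ and $\hat\theta=\bar Y$. Let $K$ be compact and convex, and let $r_K>0$ be the radius of the smallest ball containing it. Then*
$$
\Gamma_N(K)\le\frac{\pi^2}{N^2r_K^2}\quad\text{for every }N,
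\qquad
\lim_{N\to\infty}N^2\Gamma_N(K)=\frac{\pi^2}{r_K^2}.
$$
*Among generalized ridge estimators on $\mathbb R^p$ with nonrandom $(\lambda,\Lambda,\theta_H)$, both statements hold with $\pi^2$ replaced by $1$.*

## 5 A Lower Bound with Three or More Parameters

### 5.1 The Bound for Arbitrary Estimators

Fix $R>1$. Define the largest excess MSE of $T$ on $\mathbb B_R$ by
$$
\delta_N(T)=\max\Big\{0,\ \sup_{\theta\in\mathbb B_R}\iota_{\max}\{\mathcal D_\theta(T)\}\Big\},
$$
with $\delta_N(T)=\infty$ if $T$ lacks second moments somewhere on $\mathbb B_R$. Thus $\delta_N(T)=0$ means that $T$ is no worse than the MLE for any linear combination at any point of the ball.

**Theorem 2.** *Let $p\ge3$ and $R>1$. There is a smooth diffeomorphism $\psi$ of $\mathbb R^p$, equal to the identity outside a compact subset of $\{1<|x|<R\}$, for which model (2) has the following properties. For every $k\ge1$ there is $C_k<\infty$ such that, for all $N\ge1$:*

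1. *Every estimator $T$ satisfies*
$$
\int_{\mathbb B_1}\Big\{E_\theta|T-\hat\theta|^2+\|\mathcal D_\theta(T)\|\Big\}\,d\theta
\le C_k\{\delta_N(T)+N^{-k}\}. \tag{3}
$$
2. *If $\delta_N(T)=0$, then $\sup_{\theta\in\mathbb B_1}E_\theta|T-\hat\theta|^2\le C_kN^{-k}$.*
3. *$\Gamma_N(\mathbb B_R)\le C_kN^{-k}$.*

No regularity is required of $T$. By (3), an average gain of polynomial order on the unit ball forces a loss of at least the same order somewhere in $\mathbb B_R$.

On the unit ball, the model is exactly the location model, so Proposition 1 gives $\Gamma_N(\mathbb B_1)\sim\pi^2N^{-2}$. Extending the comparison to the shell, whose thickness $R-1$ can be prescribed as small as desired, removes this gain to all orders.

**Remark 2.** Theorem 2 remains true if $\hat\theta$ maximizes the likelihood over a compact set $\Theta$ containing $\mathbb B_R$ in its interior. That estimator equals $\psi(\bar Y)$ unless $\bar Y\notin\Theta$. The two versions therefore differ by $O(e^{-cN})$ in mean square, uniformly on $\mathbb B_R$, and such errors are absorbed by $N^{-k}$.

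### 5.2 The Construction

Work in the coordinate $\mu$. For a unit vector $a$, let $u_a=a'\psi$, and let $\Phi^a_t$ be the flow of $\nabla u_a$. Its trajectories are the least favorable curves for $a'\theta$. Call a point *flat* if $\psi$ is the identity near it. At flat points, $\nabla u_a=a$. Let $\Omega$ be the interior of $\mathbb B_R$.

**Lemma 2.** *Let $p\ge3$ and $R>1$. There are a smooth diffeomorphism $\psi$ equal to the identity outside a compact subset of $\{1<|x|<R\}$, a finite set $\mathcal V\subset\Omega$ of flat points, finite sets $\mathcal A_v$ $(v\in\mathcal V)$ of unit vectors, and $L\ge1$, such that the following hold with $\kappa=\{4p(2p+3)L\}^{-1}$.*

*(a) $|x|\le L\max_{a\in\mathcal A_v}a'x$ for all $x\in\mathbb R^p$ and $v\in\mathcal V$.*

*(b) For each $v\in\mathcal V$ and $a\in\mathcal A_v$, there is $\tau>0$ such that the path $\Phi^a_{-t}(v)$, $0\le t\le\tau$, stays in $\Omega$ and ends in $\mathcal V$. The matrix $M=D\Phi^a_{-\tau}(v)$ satisfies $\|M-aa'\|<\kappa$ and $\det M<\kappa^2$.*

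*(c) Each $x\in\mathbb B_1$ is interior to the convex hull of those $v\in\mathcal V$ for which the segment $[v,x]$ consists of flat points.*

To see the mechanism, consider a fixed smooth correction $g(\bar Y)/N$ and put $h=a'g$. In the coordinate $\mu$, the limit in Lemma 1 is $h^2+2\mathcal L_ah$, where
$$
\mathcal L_ah=(\nabla u_a)'\nabla h+\tfrac12(\operatorname{div}\nabla u_a)\,h.
$$
Dominance requires $\mathcal L_ah\le0$, which says that $h(\Phi^a_tx)\{\det D\Phi^a_t(x)\}^{1/2}$ is nonincreasing in $t$. By (b), $a'g(v)\le\kappa\max_{\mathcal V}|g|$ for each $a\in\mathcal A_v$. By (a), $\max_{\mathcal V}|g|\le L\kappa\max_{\mathcal V}|g|$, so $g$ vanishes on $\mathcal V$. Property (c) then forces $g$ to vanish on $\mathbb B_1$. Appendix C extends this reasoning to arbitrary estimators and iterates it through all powers of $N$.

The third dimension provides room to join the points of $\mathcal V$ by curves that do not cross, so that $\psi$ can be designed along each curve separately. Theorem 1 shows that no construction can succeed in the plane.

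### 5.3 Consequences for Ridge Estimation

**Corollary 1.** *In the model of Theorem 2, fix $\theta_H$ and $A>0$.*

1. *For every $k\ge1$ there is $c>0$ such that the following holds for all large $N$. If $N^{-k}\le\lambda_N\le1$ and a possibly data-dependent penalty satisfies $\hat\lambda\ge\lambda_N$, then $\delta_N(\hat\theta_{\hat\lambda})\ge c\lambda_N^2$.*
2. *Fix $s>0$, and let $\hat\lambda$ minimize the Stein-type risk estimate of Iwasawa (2025, Section 5.1) over $[0,s/N]$. Then $\delta_N(\hat\theta_{\hat\lambda})\ge cN^{-2}$ for some $c>0$ and all large $N$.*

For $\lambda=s/N$ with $s$ small, (1) reports a gain of order $N^{-2}$ at every point of $\mathbb B_R$ and in every direction. The exact MSE shows a loss of at least that order at some point and in some direction. No fixed target or weighting matrix removes the loss.

## 6 Conclusion

Under Assumptions 1 and 2, compactness of the parameter set guarantees a uniform reduction of the MSE matrix of order $N^{-2}$ when $p\le2$. With three or more parameters, it does not guarantee a reduction of any polynomial order, even if the MLE is a smooth function of a normal mean. An exact uniform version of the ridge dominance theorem therefore needs either more structure or a weaker criterion. Once general corrections are allowed, a canonical parametrization is sufficient, and so is passing to a single quadratic loss.

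The counterexample is constructed for the purpose, and its constants are not explicit. It leaves room for gains smaller than every power of $N$ and for non-uniform gains within the shell. Whether the obstruction occurs in familiar non-canonical models, such as probit, remains open.

## Appendix A. Proofs for Section 4

**Proof of Lemma 1.** We have
$$
N^2a'\mathcal D_\theta(T)a=E_\theta h(\hat\theta)^2+2N E_\theta\{h(\hat\theta)\,a'(\hat\theta-\theta)\}.
$$
The first term is $h(\theta)^2+o(1)$ because $h^2$ is Lipschitz. In the second, substitute $h(\hat\theta)=h(\theta)+\nabla h(\theta)'(\hat\theta-\theta)+O(|\hat\theta-\theta|^2)$ and apply Assumption 2. ∎

**Proof of Theorem 1.** Let $\bar b$ bound $|b_N|$ on $K$ for large $N$. It suffices to find a function $P_0$, smooth near $K$, such that
$$
X_a^2P_0-\bar b\,|X_aP_0|>0\qquad\text{on }K,\text{ for all }|a|=1. \tag{4}
$$
By compactness, the left side is then at least some $c_0>0$. Cut $P_0$ off outside a neighborhood of $K$ and put $P=sP_0$. In Lemma 1 we have $h=-sX_aP_0$, so $N^2a'\mathcal D_\theta(T)a\le Cs^2-2c_0s+o(1)$. A small $s>0$ gives the theorem.

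*The Hessian case.* Put $\varphi=|\nabla\Xi|^2/2$. Then $X_a\varphi=a'\nabla\Xi$ and $X_a^2\varphi=1$. For $P_0=e^{\sigma\varphi}/\sigma$, the left side of (4) is
$$
e^{\sigma\varphi}\{1+\sigma(X_a\varphi)^2-\bar b|X_a\varphi|\}\ge e^{\sigma\varphi}\{1-\bar b^2/(4\sigma)\}.
$$
This is positive for large $\sigma$. The case $p=1$ is included, since $J$ can then be integrated twice.

*The case $p=2$.* Using a cutoff, extend $V$ from a neighborhood of $K$ to a smooth positive definite field on $\mathbb R^2$ that equals $I_2$ outside a compact set. For $\omega$ on the unit circle, let $\omega^\perp$ be its rotation by a right angle.

The vector field $V\omega$ is bounded, and $\omega'V\omega$ is bounded below by a positive constant. Each trajectory of $V\omega$ therefore crosses the line $\mathbb R\omega^\perp$ exactly once, and transversally. Write $f_\omega(\theta)\omega^\perp$ for the crossing point of the trajectory through $\theta$.

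The map that sends $(t,y)$ to the time-$t$ image of $y\omega^\perp$ is a diffeomorphism of $\mathbb R^2$ depending smoothly on $\omega$, and $f_\omega$ is the second coordinate of its inverse. Hence $f_\omega(\theta)$ is jointly smooth, $\nabla f_\omega\ne0$, and $\omega'V\nabla f_\omega=0$. In the plane, this implies $V\nabla f_\omega=\nu_\omega\omega^\perp$ with $\nu_\omega(\theta)$ smooth and nowhere zero. Writing $t=a'\omega^\perp$, we obtain
$$
X_af_\omega=t\,\nu_\omega,\qquad X_a^2f_\omega=t\,X_a\nu_\omega.
$$

Set $P_0=\sigma^{-1}\int e^{\sigma f_\omega}\,d\omega$. There are $c,C>0$, independent of $\sigma\ge1$, $a$ and $\theta\in K$, for which the left side of (4) is at least
$$
\int e^{\sigma f_\omega}(2c\sigma t^2-C|t|)\,d\omega
\ \ge\ \int e^{\sigma f_\omega}\Big(c\sigma t^2-\frac{C^2}{4c\sigma}\Big)d\omega. \tag{5}
$$
Let $f^*=\max_\omega f_\omega(\theta)$. The derivative in $\omega$ vanishes at a maximizer, so $f_\omega\ge f^*-C_1/\sigma$ on the arc of half-length $\ell=\sigma^{-1/2}$ about it. For every $a$, the integral of $t^2$ over that arc is at least $\ell-\tfrac12\sin2\ell\ge c_1\ell^3$. Thus (5) is at least
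$$
e^{\sigma f^*}(c_2\sigma^{-1/2}-C_2\sigma^{-1}),
$$
with constants uniform in $a$ and $\theta\in K$. This is positive for large $\sigma$. ∎

**Proof of Proposition 1.** Suppose that $T$ has uniform gain $c/N^2>0$, and let $G(\theta)=E_\theta T-\theta$. The function $G$ is smooth, because $T$ is square integrable in a Gaussian family. By the Cramér–Rao inequality,
$$
a'\mathrm{MSE}_\theta(T)a\ge(a'G)^2+N^{-1}(1+a'DG\,a)^2\ge(a'G)^2+N^{-1}(1+2a'DG\,a).
$$
Along any segment $x_0+ta$ in $K$, the function $h(t)=Na'G(x_0+ta)$ therefore satisfies
$$
h^2+2\dot h\le-c. \tag{6}
$$

Let $\Pi_K$ be the projection onto $K$. By Brouwer's theorem, $x\mapsto\Pi_K\{x+G(x)\}$ has a fixed point $x_0\in K$. At this point, $G(x_0)'(y-x_0)\le0$ for all $y\in K$. Some $y\in K$ has $|y-x_0|\ge r_K$. Taking $a$ in its direction gives (6) on $[0,r_K]$, with $h(0)\le0$.

By (6), the derivative of $\arctan(h/\sqrt c)$ is at most $-\sqrt c/2$. This function starts at or below zero and stays above $-\pi/2$. Hence $c<\pi^2/r_K^2$.

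For attainment, center the smallest enclosing ball at the origin and fix $0<\beta<\pi/(2r_K)$. Take
$$
g(x)=-2\beta\tan(\beta|x|)\,x/|x|
$$
near $\mathbb B_{r_K}$, where it is smooth, and cut it off farther out. The matrix $gg'+Dg+(Dg)'$ has radial eigenvalue $-4\beta^2$ and tangential eigenvalues $-4\beta\tan(\beta|x|)/|x|\le-4\beta^2$. Lemma 1 with $b_N=0$ gives $\liminf N^2\Gamma_N(K)\ge4\beta^2$. Now let $\beta\uparrow\pi/(2r_K)$.

A ridge estimator with nonrandom tuning is affine in $\bar Y$. Then $\dot h=-s$ is constant, and $s>0$ by (6). Thus $h(r_K)\le-sr_K$ and $c\le2s-s^2r_K^2\le r_K^{-2}$. For $s=r_K^{-2}$ and $N>s$, the ridge estimator $(1-s/N)\bar Y$ has
$$
N^2\mathcal D_\theta=s^2\theta\theta'-2sI_p+N^{-1}s^2I_p,
$$
so it attains this bound in the limit. ∎

## Appendix B. Proof of Lemma 2

A finite set of vectors *positively spans* if the origin is interior to its convex hull. This property is stable under small perturbations and is equivalent to the inequality in (a) for some $L$. Steps 1–4 build one network on three vertices. Step 5 places small copies of it in the shell.

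**Step 1: Directions.** Take three non-collinear points $v_1,v_2,v_3$. For each $j$, call the other two indices $i$ and $l$. The unit vectors with $a'v_i<a'v_j<a'v_l$ form a nonempty open subset of the sphere, so they include a basis of $\mathbb R^p$. Let $\mathcal A_{v_j}$ consist of these basis vectors, each assigned the source $v_i$, and their negatives, each assigned the source $v_l$.

This gives $6p$ *edges*. Each has a direction $a$, a source $v^-$ and a target $v^+$, with $a'v^-<a'v^+$. Perturb the directions slightly so that no two are parallel. The strict inequalities persist, and each $\mathcal A_{v_j}$ still positively spans. This fixes $L$ and $\kappa$.

**Step 2: Disjoint curves.** For a given edge, write $x=sa+y$ with $y\in a^\perp$, and put $s^\pm=a'v^\pm$. Choose $d>0$ so that $s^-+d<s^+-d$ for every edge and the end segments
$$
[v^-,v^-+da],\qquad[v^+-da,v^+]
$$
of all edges meet one another only at shared endpoints in $\{v_1,v_2,v_3\}$. This is possible because no two directions are parallel.

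We join the end segments of each edge by a smooth curve $\gamma(s)=sa+\xi(s)$, $s^-\le s\le s^+$, with $\xi(s)\in a^\perp$. Take any smooth $\xi_0$ that has the required constant values on the two end intervals. Put $\xi=\xi_0+\beta z$, where $z\in a^\perp$ and $\beta\ge0$ is smooth and positive exactly on $(s^-+d,s^+-d)$.

The open middle part of $\gamma$ meets a given smooth arc $\tilde s(t)a+\tilde y(t)$ only if
$$
z=\{\tilde y(t)-\xi_0(\tilde s(t))\}/\beta(\tilde s(t))
$$
for some $t$ with $\beta(\tilde s(t))>0$. These $z$ form a null set, since $\dim a^\perp\ge2$. We can therefore choose the middle parts one at a time, each avoiding all end segments and all earlier curves. The resulting curves meet only at common endpoints.

The directions from $v_1$ to the other points of the network form a null subset of the unit sphere, again because $p\ge3$. This subset is compact, since the curves are straight near $v_1$. Hence there is a closed circular cone $\mathcal C$, with apex $v_1$ and nonempty interior, that meets the network only at $v_1$.

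**Step 3: Making each curve a trajectory.** Fix an edge. Let $q\ge0$ be smooth with compact support in $(s^+-d/2,s^+)$, and define
$$
\zeta=\frac{\dot\xi}{1+|\dot\xi|^2},\qquad z=y-\xi(s),\qquad w(s,z)=\zeta(s)'z+\tfrac12q(s)|z|^2.
$$
The function $w$ vanishes unless $s$ lies in a compact interval $I\subset(s^-,s^+)$. We extend it by zero for other $s$.

Let $u$ be any smooth function equal to $s+w$ near the curve. On the curve,
$$
\nabla u=(1-\dot\xi'\zeta)a+\zeta=\frac{\dot\gamma}{1+|\dot\xi|^2}.
$$
The backward flow of $\nabla u$ therefore carries $v^+$ to $v^-$ along $\gamma$, in a finite time $\tau$.

On the segment from $x_*=v^+-(d/2)a$ to $v^+$, we have $\nabla u=a$ and $\nabla^2u=q(s)(I_p-aa')$. By the variational equation, the backward flow from $v^+$ to $x_*$ has Jacobian $aa'+e^{-\int q}(I_p-aa')$.

Let $M_0$ be the Jacobian of the backward flow from $x_*$ to $v^-$. It does not depend on $q$. A flow preserves its own vector field, which equals $a$ at both points, so $M_0a=a$. Consequently,
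$$
M=aa'+e^{-\int q}M_0(I_p-aa').
$$
Fix $q$ with $\int q$ so large that $\|M-aa'\|<\kappa$ and $\det M<\kappa^2$.

**Step 4: Extension to a diffeomorphism.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[0,\infty)$, with $|\dot\chi_0|\le1$. For $\eta>0$, put $\chi(z)=\chi_0\{\eta\log(|z|/\eta)\}$. Then $\chi=1$ near $0$, $\chi=0$ for $|z|\ge\eta$, and $|z||\nabla\chi(z)|\le\eta$.

Set $u=s+\chi(z)w(s,z)$. Since $|w|\le C|z|$ for $|z|\le1$, differentiation at fixed $y$ gives
$$
\begin{aligned}
\partial_su&=1-\chi\,\dot\xi'\zeta+\chi\big(\dot\zeta'z+\tfrac12\dot q|z|^2-q\,\dot\xi'z\big)-(\dot\xi'\nabla\chi)\,w\\
&\ge\frac1{1+|\dot\xi|^2}-C\eta.
\end{aligned}
$$
For small $\eta$ this is positive. The map $sa+y\mapsto ua+y$ is then a diffeomorphism of $\mathbb R^p$. It is the identity outside the compact tube $\{s\in I,\ |z|\le\eta\}$, so it maps that tube onto itself.

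Take $\eta$ so small that the tubes are disjoint and each misses the other curves, the vertices and $\mathcal C$. Let $\psi_0$ be the composition of the $6p$ maps. Near each curve, $a'\psi_0$ equals the corresponding $u$. Thus $\psi_0$ has properties (a) and (b), apart from containment in $\Omega$, and all points of $\mathcal C$ are flat.

**Step 5: Copies in the shell.** Let $S(x)=x_0+\alpha Ox$, with $\alpha>0$ and $O$ orthogonal. For the map $S\psi_0S^{-1}$, the flow in direction $Oa$ at time $\alpha t$ is $S\Phi^a_tS^{-1}$. The matrix $M$ becomes $OMO'$. Hence every such copy satisfies the inequalities in (a) and (b) with the same $L$ and $\kappa$.

Let $\Sigma$ be the sphere of radius $(1+R)/2$. For $x\in\mathbb B_1$, choose $p+1$ points of $\Sigma$ whose convex hull has $x$ in its interior. At each of them, place the apex of a rotated copy of $\mathcal C$ that has $x$ in its interior. These relations persist when $x$ ranges over a small closed ball and the apexes are moved slightly along $\Sigma$. By compactness, finitely many such choices serve all of $\mathbb B_1$, and we may take all the apexes distinct.

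For each apex $v$, the convex hull $H_v$ of $\{v\}\cup\mathbb B_1$ meets $\Sigma$ only at $v$. Choose disjoint small balls about the apexes, contained in the shell, such that the ball about $v$ misses $H_{\tilde v}$ for every other apex $\tilde v$. In each ball, place a scaled copy of the network and its tubes, with $v_1$ at the apex and with the chosen orientation of $\mathcal C$.

Let $\psi$ be the composition of the copies, and let $\mathcal V$ be the set of all their vertices. Properties (a) and (b) hold. A segment from $x$ to one of its chosen apexes $v$ lies in the cone at $v$ and in $H_v$, so it misses every tube. This proves (c). ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Take $\psi$ from Lemma 2 and index the model by $\mu$. Note that $\psi(\Omega)=\Omega$, and that $\theta=\mu$ near $\mathbb B_1$. We may assume that $\delta=\delta_N(T)$ is finite. Put
$$
\Delta=T-\hat\theta,\qquad G(\mu)=E_\mu\Delta,\qquad\mathcal D=\mathcal D_{\psi(\mu)}(T).
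$$
**No constant in this appendix depends on $N$ or $T$.** Since $\psi$ is Lipschitz and $\operatorname{trace}\mathcal D\le p\delta$,
$$
(E_\mu|\Delta|^2)^{1/2}\le C(1+\delta)\qquad(\mu\in\Omega). \tag{7}
$$
In particular, $G$ is smooth, and its derivatives are obtained by differentiating the Gaussian likelihood.

### C.1 An expansion valid for every estimator

**Lemma C.1.** *For $n\ge2$ and $|a|=1$, there are linear differential operators $\mathcal P_2,\dots,\mathcal P_n$ with smooth coefficients, depending only on $(\psi,a,n)$, such that $h=a'G$ satisfies*
$$
a'\mathcal Da=E_\mu(a'\Delta)^2+\frac2N\mathcal L_ah+\sum_{j=2}^nN^{-j}\mathcal P_jh+O\{(1+\delta)N^{-(n+1)/2}\},
$$
*uniformly in $\mu\in\Omega$ and $a$. At flat points, $\mathcal L_ah=a'DG\,a$ and $\mathcal P_jh=0$.*

**Proof.** We have
$$
a'\mathcal Da=E_\mu(a'\Delta)^2+2E_\mu[a'\Delta\,\{u_a(\bar Y)-u_a(\mu)\}].
$$
Put $Z=\sqrt N(\bar Y-\mu)$. All derivatives of $\psi$ are bounded, so
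$$
u_a(\bar Y)-u_a(\mu)=\sum_{1\le|\alpha|\le n}N^{-|\alpha|/2}\,\frac{\partial^\alpha u_a(\mu)}{\alpha!}Z^\alpha+O(N^{-(n+1)/2}|Z|^{n+1}).
$$
By Cauchy–Schwarz and (7), the last term contributes the stated remainder.

The monomial $Z^\alpha$ is a linear combination of Hermite polynomials $\mathrm{He}_\beta(Z)$ for which $\alpha-\beta$ has nonnegative even entries. Differentiating the likelihood gives
$$
E_\mu\{a'\Delta\,\mathrm{He}_\beta(Z)\}=N^{-|\beta|/2}\partial^\beta h(\mu).
$$
The pair $(\alpha,\beta)$ thus contributes at order $N^{-j}$, where $j=(|\alpha|+|\beta|)/2\in\{1,\dots,n\}$.

The pairs with $j=1$ are $\alpha=\beta=e_i$ and $(\alpha,\beta)=(2e_i,0)$, where $e_i$ is the $i$th coordinate vector. Their contributions sum to $\mathcal L_ah/N$. At a flat point, only the terms with $|\alpha|=1$ are nonzero. ∎

### C.2 The region controlled by the network

Let $W_0$ be the union of the open balls of radius $r$ about the points of $\mathcal V$. Choose $r>0$ so small that the concentric closed balls of radius $(2p+2)r$ consist of flat points of $\Omega$, and so that the following holds.

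**(P)** *Let $v,a,\tau$ be as in Lemma 2(b). Suppose that $|y-v|\le(2p+1)r$ and $|x-y|\le r/2$, and put $t=\tau+a'(y-v)$. Then $t>0$, the backward trajectory from $x$ stays in $\Omega$ up to time $t$, and*
$$
\Phi^a_{-t}(x)\in W_0,\qquad\det D\Phi^a_{-t}(x)<\kappa^2.
$$

All parts of (P) except membership in $W_0$ follow from continuity. For that part, put $v^-=\Phi^a_{-\tau}(v)$. Since $\nabla u_a(v^-)=a$, Taylor's theorem gives
$$
\Phi^a_{-t}(x)-v^-=aa'(x-y)+(M-aa')(x-v)+O(r^2).
$$
The norm is at most $r/2+\kappa(2p+2)r+O(r^2)\le3r/4+O(r^2)$, which is less than $r$ for small $r$.

Define sets $W_l$ recursively. A point $x\in\Omega$ belongs to $W_{l+1}$ if there is a positively spanning finite set of unit vectors $a$, for each of which the backward $\Phi^a$-trajectory from $x$ reaches $W_l$ at some time $t_a\ge0$ without leaving $\Omega$. These sets are open and increasing. Put $W=\bigcup_lW_l$.

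By Lemma 2(c), $\mathbb B_1\subset W_1$. By (P) with $x=y$, the ball of radius $(2p+1)r$ about each vertex also lies in $W_1$. We need one further property.

**(H)** *A segment of a $\Phi^a$-trajectory that lies in $\Omega$ and has both ends in $W$ lies in $W$.*

To see this, let both ends lie in $W_l$, and let $x$ be on the segment. For every direction near $a$, the backward trajectory from $x$ reaches $W_l$ within $\Omega$. The same holds for every direction near $-a$, because $\Phi^{-a}_{-t}=\Phi^a_t$. These directions include a basis and its negatives, so $x\in W_{l+1}$.

### C.3 Induction on the order

**Lemma C.2.** *For every integer $m\ge0$ and every $F\in C_c^\infty(W)$,*
$$
\Big|\int FG\,d\mu\Big|\le C_{F,m}(N\delta+N^{-m}).
$$

**Proof.** The case $m=0$ follows from (7). Assume the result for $m$, and put $\varepsilon=N\delta+N^{-m-1}$. Constants may depend on $m$ and on the test functions and directions involved.

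*Step 1: Differential inequalities.* Apply Lemma C.1 with $n=2m+3$, so that its remainder is $O(\varepsilon/N)$. Let $\rho\in C_c^\infty(W)$. For $j\ge2$, the formal adjoint $\mathcal P_j^*\rho$ also belongs to $C_c^\infty(W)$, and the induction hypothesis gives
$$
N^{-j}\int\rho\,\mathcal P_jh=N^{-j}\int(\mathcal P_j^*\rho)\,h=O(\varepsilon/N).
$$
Hence
$$
\int\rho\,a'\mathcal Da=\int\rho\,E_\mu(a'\Delta)^2+\frac2N\int\rho\,\mathcal L_ah+O(\varepsilon/N). \tag{8}
$$
Because $a'\mathcal Da\le\delta$, it follows that
$$
\int\rho\,\mathcal L_a(a'G)\le C\varepsilon\qquad\text{whenever }\rho\ge0. \tag{9}
$$

At flat points of $\Omega$, Lemma C.1 directly gives $a'DG\,a\le C\varepsilon$, uniformly in $\mu$ and $a$. Integrating along a segment, we obtain
$$
\{G(x)-G(z)\}'(x-z)\le C\varepsilon \tag{10}
$$
uniformly over $x,z$ within distance $(2p+2)r$ of the same vertex.

*Step 2: Transport along trajectories.* Fix $a$ and $t\ge0$, and write $\Phi=\Phi^a$ and $h=a'G$. Let $f\in C_c^\infty(W)$ be nonnegative, with $\Phi_{-s}(\operatorname{supp}f)\subset W$ for $0\le s\le t$. By Liouville's formula,
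$$
\frac d{ds}\Big[h(\Phi_{-s}x)\{\det D\Phi_{-s}(x)\}^{1/2}\Big]
=-(\mathcal L_ah)(\Phi_{-s}x)\{\det D\Phi_{-s}(x)\}^{1/2}.
$$
Multiply by $f(x)$, integrate over $x$ and $s$, and change variables. This gives
$$
\int fh-\int f(x)\,h(\Phi_{-t}x)\{\det D\Phi_{-t}(x)\}^{1/2}dx=\int\rho\,\mathcal L_ah,
$$
where
$$
\rho(y)=\int_0^tf(\Phi_sy)\{\det D\Phi_s(y)\}^{1/2}ds.
$$
The function $\rho$ is nonnegative and belongs to $C_c^\infty(W)$. By (9),
$$
a'\int fG\le\int f(x)\,a'G(\Phi_{-t}x)\{\det D\Phi_{-t}(x)\}^{1/2}dx+C\varepsilon. \tag{11}
$$

*Step 3: A bound near the vertices.* Let $S=\sup_{W_0}|G|$, which is finite by (7). Fix a vertex $v$ and one of the $2p$ points $y=v\pm2pr\,e_i$.

Let $f\ge0$ be smooth and supported within distance $r/2$ of $y$. By (P) and (H), inequality (11) applies to each $a\in\mathcal A_v$, with $t$ as in (P). Its right side is at most $\kappa S\int f+C\varepsilon$. Lemma 2(a) then gives
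$$
\Big|\int fG\Big|\le L\kappa S\int f+C\varepsilon. \tag{12}
$$

Choose a smooth probability density $\phi$ that is radial about $y$ and supported within distance $r/2$ of it. For $j=1,\dots,p$, put $\phi_j(z)=(r+z_j-y_j)\phi(z)$. Each $\phi_j$ is nonnegative and has integral $r$. We apply (12) only to these functions. There are finitely many of them as $v$ and $y$ vary, so one constant serves for all.

Let $|x-v|\le r$. Integrate (10) against $\phi(z)$, and use the identity
$$
(x_j-z_j)\phi(z)=(x_j-y_j+r)\phi(z)-\phi_j(z).
$$
Since $|x_j-y_j+r|\le(2p+2)r$, inequality (12) yields
$$
\begin{aligned}
G(x)'(x-y)&\le\sum_{j=1}^p\int(x_j-z_j)\phi(z)G_j(z)\,dz+C\varepsilon\\
&\le p(2p+3)rL\kappa S+C\varepsilon=\tfrac14rS+C\varepsilon.
\end{aligned}
$$
One of the $2p$ choices of $y$ satisfies $G(x)'(v-y)=2pr\max_i|G_i(x)|\ge2r|G(x)|$. For that choice, the left side is at least $r|G(x)|$. Taking the supremum over $x$ and $v$ gives $S\le S/4+C\varepsilon$. Therefore $S\le C\varepsilon$.

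*Step 4: Propagation to $W$.* We show by induction on $l$ that $|\int FG|\le C_F\,\varepsilon$ for all $F\in C_c^\infty(W_l)$. Step 3 gives the case $l=0$.

Let $x\in W_{l+1}$, with directions $a$ and times $t_a$ as in the definition. Choose an open ball $U\subset W_{l+1}$ about $x$ whose backward trajectories, for each of these directions, stay in $\Omega$ and lie in $W_l$ at time $t_a$. By (H), they stay in $W$.

For nonnegative $f\in C_c^\infty(U)$, the integral on the right of (11) equals $a'\int\tilde fG$, where
$$
\tilde f=(f\circ\Phi^a_{t_a})(\det D\Phi^a_{t_a})^{1/2}\in C_c^\infty(W_l).
$$
Thus $a'\int fG\le C\varepsilon$ for a positively spanning set of directions, and so $|\int fG|\le C\varepsilon$.

Every element of $C_c^\infty(U)$ is a difference of two nonnegative elements. A partition of unity therefore gives the bound on $W_{l+1}$. Finally, every compact subset of $W$ lies in some $W_l$. This proves the lemma for $m+1$. ∎

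### C.4 Proof of Theorem 2

Choose $0<\eta\le1$ so that $\mathbb B_{1+\eta}$ lies in $W$ and consists of flat points. Take a nonnegative $\rho\in C_c^\infty(W)$ equal to $1$ on that ball.

Use (8) with $m=k$. After integration by parts, Lemma C.2 with $m=k+1$ shows that $\int\rho\,\mathcal L_ah=O(\varepsilon)$. Summing over the coordinate directions gives
$$
\int\rho\operatorname{trace}\mathcal D=\int\rho\,E_\mu|\Delta|^2+O(\delta+N^{-k}).
$$
The left side is at most $p\delta\int\rho$, and the integral on the right is nonnegative. Both integrals are therefore $O(\delta+N^{-k})$ in absolute value. Since $\delta I_p-\mathcal D\ge0$,
$$
\|\mathcal D\|\le\sqrt p\,\delta+\operatorname{trace}(\delta I_p-\mathcal D).
$$
Integrating against $\rho$ proves (3), even with $\mathbb B_{1+\eta}$ in place of $\mathbb B_1$.

For part 2, let $\mu\in\mathbb B_1$ and $|z|\le\eta N^{-1/2}$. The likelihood ratios of $\mu+z$ and $\mu-z$ with respect to $\mu$ have average
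$$
e^{-N|z|^2/2}\cosh\{Nz'(\bar Y-\mu)\}\ge e^{-1/2}.
$$
Averaging over $z$ gives
$$
E_\mu|\Delta|^2\le CN^{p/2}\int_{\mathbb B_{1+\eta}}E_x|\Delta|^2\,dx.
$$
Now apply the integral bound with exponent $k+p$ and $\delta=0$.

For part 3, an estimator with uniform gain $\gamma>0$ on $\mathbb B_R$ has $\delta=0$ and $\|\mathcal D\|\ge\gamma$ on $\mathbb B_1$. By (3), $\gamma\le CN^{-k}$. ∎

### C.5 Proof of Corollary 1

Choose a ball $U\subset\mathbb B_{1/2}$ at positive distance from $\theta_H$. For $\theta$ in the concentric ball of half the radius, $P_\theta(\bar Y\in U)\ge1/2$ for all large $N$. On this event, $\hat\theta=\bar Y$.

If $|\hat\theta_{\hat\lambda}|\ge1$, then $|\hat\theta_{\hat\lambda}-\hat\theta|\ge1/2$. Otherwise $\hat\theta_{\hat\lambda}$ is a flat point, and its first-order condition gives
$$
\hat\theta-\hat\theta_{\hat\lambda}=2\hat\lambda A(I_p+2\hat\lambda A)^{-1}(\bar Y-\theta_H).
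$$
In either case, $|\hat\theta_{\hat\lambda}-\hat\theta|\ge c\lambda_N$. The left side of (3) is therefore at least $c'\lambda_N^2$. Applying (3) with exponent $2k+1$ proves part 1. The argument uses $\hat\lambda\ge\lambda_N$ only on the event $\bar Y\in U$.

On that event, the observed information per observation is $I_p$. Let $\alpha_i$ be the eigenvalues of $A$, and let $d_i$ be the coordinates of $\bar Y-\theta_H$ in a corresponding orthonormal eigenbasis. Iwasawa's criterion then reduces to
$$
\hat R(\lambda)=\sum_{i=1}^p\Big\{f_i^2d_i^2+\frac{1-2f_i}{N}\Big\},\qquad f_i=\frac{2\lambda\alpha_i}{1+2\lambda\alpha_i}.
$$
It is strictly decreasing in $\lambda$ as long as $f_id_i^2<1/N$ for all $i$. The $d_i$ are bounded for $\bar Y\in U$, so every minimizer over $[0,s/N]$ is at least $c/N$ on this event. Part 2 now follows from the argument for part 1. ∎
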